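# Sharp Convergence Estimates for a Class of Splitting Schemes under Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyn and Ferguson proved the convergence of iterative schemes, built from a splitting $A=B-C$, for minimizing a quadratic functional subject to $E^Tx=s$. We allow an arbitrary closed convex term in the functional, and hence arbitrary further closed convex constraints. We assume that the symmetric matrices $A$ and $A+C+C^T$ are positive definite on the null space of $E^T$, and that each step is solved exactly. The maximum $q$ of $|u^HCu|/|u^HBu|$ over nonzero complex $u$ in that null space is then less than one. We prove that $k$ steps from a feasible point multiply the error in the functional by at most
$$q^{2k}\Big(1-q^{2k}+\sqrt{1-q^{2k}+q^{4k}}\Big)^2\le 4q^{2k}.$$
For every $q\in(0,1)$ and every $k\ge1$ the first bound is attained by some splitting. For every given splitting the factor $q^{2k}$ is attained by linear constraints coupling two copies of the problem.

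**AMS Subject Classification:** 65F10, 65K15, 90C25, 47A12

**Key Words:** Constrained minimization, Matrix splittings, Variational inequalities, Numerical radius, Rates of convergence.

## §1. Introduction

This paper concerns the speed of splitting schemes for the following problem.

**Problem 1:** Among the real $n$-vectors $x$ with $E^Tx=s$, find the vector $x_*$ which minimizes
$$F(x)\equiv\tfrac12x^TAx-x^Tr+\varphi(x).$$

The matrix $A$ is real and symmetric, $E$ is a real $n\times m$ matrix, and $\varphi:\mathbb R^n\to(-\infty,+\infty]$ is convex and lower semicontinuous. A constraint $x\in S$, with $S$ closed and convex, is imposed by setting $\varphi=+\infty$ outside $S$. We do not require $\varphi$ to be smooth, separable or polyhedral. We write
$$\mathcal V=\{u\in\mathbb R^n: E^Tu=0\},\qquad \mathcal K=\{x: E^Tx=s,\ \varphi(x)<\infty\}.$$
A splitting $A=B-C$, in which $B$ need not be symmetric, replaces Problem 1 by a sequence of problems of the following kind.

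**Problem 2:** Given $x_{k-1}$, find $x_k\in\mathcal K$ such that
$$(Bx_k-Cx_{k-1}-r)^T(y-x_k)+\varphi(y)-\varphi(x_k)\ge0\quad\text{for all }y\in\mathcal K. \tag{1}$$

If $\varphi=0$, then (1) is equivalent to the linear system
$$\begin{bmatrix}B&E\\E^T&0\end{bmatrix}\begin{bmatrix}x_k\\ \lambda_k\end{bmatrix}=\begin{bmatrix}Cx_{k-1}+r\\ s\end{bmatrix}. \tag{2}$$
Theorem 3.1 of [Dyn, Ferguson] asserts that (2) is well-defined and convergent under these hypotheses: $A$ is nonnegative definite, $E$ has full column rank, $A$ and $E^T$ have no common nonzero null vector, $B$ is nonsingular, and $A+C+C^T$ is positive definite. That theorem gives no rate.

In section 2 we weaken these hypotheses to the positive definiteness of $A$ and $A+C+C^T$ on $\mathcal V$, and show that then
$$q\equiv\max\left\{\frac{|u^HCu|}{|u^HBu|}: u\in\mathbb C^n,\ E^Tu=0,\ u\ne0\right\} \tag{3}$$
is less than one. In section 3 we prove that, for every $\varphi$ and every $x_0\in\mathcal K$,
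$$F(x_k)-F(x_*)\le R(q^k)^2\,\big(F(x_0)-F(x_*)\big),\qquad R(t)\equiv t\Big(1-t^2+\sqrt{1-t^2+t^4}\Big). \tag{4}$$
Section 4 shows that no smaller function of $q$ and $k$ is possible, and that equality already occurs with $\varphi=0$. Over the class of splittings with a given $q$, the worst convex problem is therefore exactly as slow as the worst linear one, at every step. Section 5 treats the construction of nonnegative surfaces from aggregated data.

The matrix in (2) is now called a constraint preconditioner; see [Keller, Gould, Wathen] and, for singular systems, [Yang, Zhang, Wu]. Schemes of the form (1) go back to [Cryer], and their linear convergence for polyhedral constraints was proved in [Luo, Tseng] by means of error bounds. Explicit rates for relaxation splittings with separable $\varphi$ are given in [Yuan, Zheng, Shen, Ghanem]. The closest results known to us are those of [Gladin, Ibodova] and [Park]. They show, for positive definite $A$, that the one-step energy factor of the linear Gauss-Seidel scheme remains valid under box constraints and block separable convex terms, respectively. Park also gives an identity for the sharp one-step factor of general subspace correction methods. These papers cover some degenerate problems which our hypotheses exclude, but their linear rates come from a single step. Corollary 3.3 shows that $q^2$ never exceeds the one-step factor of the linear scheme. It also shows that the one-step factor can predict order $(1-q)^{-3}$ steps where (4) guarantees order $(1-q)^{-1}$.

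For $\varphi=0$, the estimate (4) can be derived from the bound in [Drury] for analytic functions of an operator of numerical radius one, which refines the constant 2 of [Okubo, Ando]. We claim no novelty for that case or for the function $R$. Those arguments use a functional calculus, which is unavailable when the step is nonlinear. Nor do rates for quadratic problems generally carry over to convex ones, as the heavy ball example in [Lessard, Recht, Packard] shows.

Our proof borrows three devices. The first is a theorem of [Ando]. The second is the use of a convex combination of the previous iterate and a comparison point, as in [Nesterov] and in the weighted off-by-one inequality of [Lessard, Recht, Packard]. The third is a comparison point built from the iterates, as in [Zamani, Glineur].

## §2. Preliminaries

We write $|x|$ for the Euclidean norm, $P[x]$ for $x^TPx$, and $\|u\|_A$ for $(u^TAu)^{1/2}$ when $u\in\mathcal V$. The numerical radius of a square matrix $N$ is $w(N)=\max|u^HNu|$, the maximum being over complex unit vectors.

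**Theorem 2.1:** Assume that

- (a) $E$ is a real matrix with full column rank and $0\le m<n$,
- (b) $A$ is a real symmetric matrix which is positive definite on $\mathcal V$,
- (c) $\varphi$ is convex and lower semicontinuous, and $\mathcal K$ is not empty,
- (d) $A=B-C$ with $B$ and $C$ real, and
- (e) $A+C+C^T$ is positive definite on $\mathcal V$.

Then Problem 1 has a unique solution, Problem 2 has a unique solution for every $x_{k-1}\in\mathbb R^n$, and $q<1$.

**Proof:** On the affine set $E^Tx=s$ the functional $F$ is strongly convex, lower semicontinuous and somewhere finite. It therefore has a unique minimizer $x_*$.

Choose a real matrix $Z$ whose columns form a basis of $\mathcal V$ with $Z^TAZ=I$, and set
$$\hat B=Z^TBZ,\qquad \hat C=Z^TCZ=\hat B-I,$$
$$g(\xi)=\varphi(x_*+Z\xi)-\varphi(x_*)+(Ax_*-r)^TZ\xi .$$
The function $g$ is convex and lower semicontinuous, $g(0)=0$, and
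$$G(\xi)\equiv F(x_*+Z\xi)-F(x_*)=g(\xi)+\tfrac12|\xi|^2. \tag{5}$$
For $0<\epsilon<1$ we have $\epsilon g(\xi)\ge g(\epsilon\xi)\ge-\frac12\epsilon^2|\xi|^2$, because $G\ge0$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $g\ge0$.

With $x_k=x_*+Z\xi_k$, inequality (1) becomes
$$(\hat B\xi_k-c_k)^T(\eta-\xi_k)+g(\eta)-g(\xi_k)\ge0\quad\text{for all }\eta, \tag{6}$$
where $c_k=Z^TC(x_{k-1}-x_*)$. In particular $c_k=\hat C\xi_{k-1}$ when $x_{k-1}\in\mathcal K$. An inequality of the form (6) has exactly one solution whenever $\hat B+\hat B^T$ is positive definite and $g$ is proper, convex and lower semicontinuous [Glowinski, Chapter I, Theorem 4.1]. Here $\hat B+\hat B^T=I+Z^T(A+C+C^T)Z$ is positive definite by (e).

Finally, for complex $u\ne0$ with $E^Tu=0$,
$$|u^HBu|^2-|u^HCu|^2=(u^HAu)\;u^H(A+C+C^T)u>0. \tag{7}$$
Thus the quotient in (3) is defined and less than one. By compactness its maximum is attained, and $q<1$. ∎

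The next lemma translates (3) into a statement about a numerical radius. We use the following theorem of [Ando]: *$w(N)\le1$ if and only if there is a Hermitian matrix $Y$ for which $\begin{bmatrix}I+Y&N\\N^H&I-Y\end{bmatrix}$ is nonnegative definite.*

**Lemma 2.2:** Under the assumptions of Theorem 2.1, let $0<\rho<1$ and define $N$ by
$$(1-\rho^2)\hat B=I+\rho N,\qquad\text{so that}\qquad(1-\rho^2)\hat C=\rho^2I+\rho N. \tag{8}$$
Then $q\le\rho$ if and only if $w(N)\le1$. In this case there is a real symmetric matrix $P$, with eigenvalues in $[0,1]$, such that
$$|v|^2+v^TNd\ge P[v]-P[d]\quad\text{for all real }v,d. \tag{9}$$

**Proof:** Let $u$ be a complex unit vector and $b=u^H\hat Bu$, so that $u^H\hat Cu=b-1$. Expanding $|(1-\rho^2)b-1|^2$ gives
$$\rho^2\big(|u^HNu|^2-1\big)=(1-\rho^2)\big(|b-1|^2-\rho^2|b|^2\big), \tag{10}$$
which proves the equivalence.

Now let $w(N)\le1$ and take $Y$ from Ando's theorem. Since $N$ is real, we may average the block matrix with its complex conjugate and assume that $Y$ is real. Put $P=\frac12(I-Y)$. The diagonal blocks show that $P$ and $I-P$ are nonnegative definite. Evaluating the block matrix at $(v,d)$ gives $(I-P)[v]+v^TNd+P[d]\ge0$, which is (9). ∎

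**Lemma 2.3:** Let $0<t<1$ and $R=R(t)$. Then
$$R^2-2t(1-t^2)R-t^4=0, \tag{11}$$
and $t<R<\min(1,2t)$. Moreover, the quadratic form
$$j(x,y)=\tfrac12(1+t^2)(x^2+R^2y^2)-(R^2+t^2)xy$$
satisfies, for all real numbers $x$ and $y$,
$$j(x,y)\ge\frac tR\,(x-R^2y)^2\qquad\text{and}\qquad j(x,y)\ge tR\,(x-y)^2. \tag{12}$$

**Proof:** By its definition, $R$ is the only positive root of $p(X)=X^2-2t(1-t^2)X-t^4$. The bounds on $R$ follow from
$$p(t)=-t^2(1-t^2)<0,\qquad p(2t)=3t^4>0,\qquad p(1)=(1+t)(1-t)^3>0.$$
Set $y'=Ry$ and
$$a_1=\frac{1+t^2}2-\frac tR,\qquad a_2=\frac{1+t^2}2-tR,\qquad 2a_0=R+\frac{t^2}R-2t .$$
The differences between the two sides of the inequalities (12) are
$$a_1x^2-2a_0xy'+a_2y'^2\qquad\text{and}\qquad a_2x^2-2a_0xy'+a_1y'^2 .$$
We have $a_2>0$ because $R<1$. Also
$$4(a_1a_2-a_0^2)=(1-R^2)\Big(1-\frac{t^4}{R^2}\Big)-2t(1-t^2)\frac{1-R^2}R=\frac{1-R^2}{R^2}\,p(R)=0 .$$
Hence both forms are nonnegative. ∎

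We close this section with one way of solving Problem 2. Suppose that $B$ is lower triangular with positive diagonal, and that $\varphi$ only imposes bounds on the components of $x$.

*Step 1:* For a trial $m$-vector $\lambda$, solve $Cx_{k-1}+r-E\lambda-Bx\in\partial\varphi(x)$ for $x=x(\lambda)$. This takes one forward substitution, in which each component is clipped to its bounds.

*Step 2:* Solve the $m$ piecewise linear equations $E^Tx(\lambda)=s$, and set $x_k=x(\lambda)$.

Any such $x(\lambda)$ satisfies (1), and a suitable multiplier $\lambda$ exists because $\mathcal K$ is a polyhedron. The estimates below count exact solutions of Problem 2, however they are obtained.

## §3. Convergence of the Iterative Schemes

Our main result is the following theorem.

**Theorem 3.1:** Under assumptions (a)–(e) of Theorem 2.1, let $x_0\in\mathcal K$ and let $x_1,x_2,\dots$ be defined by (1). Then for every $k\ge1$
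$$\tfrac12\|x_k-x_*\|_A^2\le F(x_k)-F(x_*)\le R(q^k)^2\big(F(x_0)-F(x_*)\big),$$
and $R(q^k)^2\le\min(1,4q^{2k})$. The scheme also converges to $x_*$ from every $x_0\notin\mathcal K$, the estimate then being applied from $x_1$.

**Proof:** We work with the variables $\xi_k$ of (6). The first inequality follows from (5) and $g\ge0$, the bound on $R$ from Lemma 2.3, and the last statement from $x_1\in\mathcal K$. It remains to prove the second inequality. We shall show that
$$G(\xi_k)\le R(\rho^k)^2G(\xi_0) \tag{13}$$
for every $\rho\in(0,1)$ with $\rho\ge q$. We then take $\rho=q$, or let $\rho\to0$ if $q=0$.

Let $N$ and $P$ be given by Lemma 2.2, and put $\gamma=\rho^2$. We use twice the identity
$$P[a-\tau b]-\tau P[a-b]=(1-\tau)\big(P[a]-\tau P[b]\big), \tag{14}$$
which holds for all real vectors $a,b$ and real numbers $\tau$. For each $z$ with $g(z)<\infty$ define
$$\Phi_z(\xi)=g(\xi)-g(z)+z^T(\xi-z)+P[\xi-z].$$

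We first show that, for every such $z$ and every $i\ge1$,
$$\Phi_z(\xi_i)\le\gamma\,\Phi_z(\xi_{i-1}). \tag{15}$$
Write $x=\xi_i$ and $y=\xi_{i-1}$, and set
$$u=\frac{x-\gamma y}{1-\gamma},\qquad d=\frac{\rho\,(x-y)}{1-\gamma},\qquad v=u-z .$$
By (8) we have $\hat Bx-\hat Cy=u+Nd$. In (6) take $\eta=\gamma y+(1-\gamma)z$, so that $x-\eta=(1-\gamma)v$. The convexity of $g$ then gives
$$g(x)-\gamma g(y)-(1-\gamma)g(z)+(1-\gamma)\,v^T(u+Nd)\le0. \tag{16}$$
By (9),
$$v^T(u+Nd)=z^Tv+|v|^2+v^TNd\ge z^Tv+P[v]-P[d].$$
With $a=x-z$ and $b=y-z$ we have $(1-\gamma)v=a-\gamma b$ and $(1-\gamma)d=\rho(a-b)$. Hence (14) yields
$$(1-\gamma)\,v^T(u+Nd)\ge z^Ta-\gamma z^Tb+P[a]-\gamma P[b].$$
Substituting this in (16) proves (15).

The number $\Phi_z$ may be negative, but (15) can still be iterated because $\gamma>0$. From now on write $x=\xi_k$, $y=\xi_0$, $t=\rho^k$ and $R=R(t)$. We obtain
$$\Phi_z(x)-t^2\Phi_z(y)\le0\quad\text{whenever }g(z)<\infty. \tag{17}$$

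Since (17) holds for all such $z$ at once, we may let $z$ depend on $x$ and $y$. Put $\kappa=t/R$ and choose
$$z=\alpha x+\beta y,\qquad\alpha=\frac{1-\kappa}{1-t^2},\qquad\beta=\frac{tR-t^2}{1-t^2}.$$
The inequalities $t<R<1$ give $\alpha>0$, $\beta>0$ and
$$\alpha+\beta=1-\frac{\kappa(1-R^2)}{1-t^2}<1.$$
So $z$ is a convex combination of $x$, $y$ and $0$, and $g(z)\le\alpha g(x)+\beta g(y)<\infty$. Since $tR=\kappa R^2$, it follows that
$$g(x)-t^2g(y)-(1-t^2)g(z)\ge\kappa\big(g(x)-R^2g(y)\big). \tag{18}$$

Let $e=x-R^2y$. Our choice of $z$ gives
$$(x-z)-t^2(y-z)=\kappa e,\qquad(1-t^2)z=x-t^2y-\kappa e .$$
Together with (14), these relations evaluate the remaining terms of (17):
$$(1-t^2)\big(z^T(x-z)-t^2z^T(y-z)\big)=\kappa(x-t^2y)^Te-\kappa^2|e|^2,$$
$$(1-t^2)\big(P[x-z]-t^2P[y-z]\big)=\kappa^2P[e]-t^2P[x-y].$$
Multiply (17) by $(1-t^2)/\kappa$, and insert (18) and these two equations. As $t^2/\kappa=tR$, the result is
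$$(1-t^2)\big(g(x)-R^2g(y)\big)+(x-t^2y)^Te-\kappa\,(I-P)[e]-tR\,P[x-y]\le0. \tag{19}$$

Now take an orthonormal basis of eigenvectors of $P$, with eigenvalues $p_l\in[0,1]$. Let $x^{(l)}$ and $y^{(l)}$ be the coordinates of $x$ and $y$ in this basis, and let $j_l=j(x^{(l)},y^{(l)})$ with $j$ as in Lemma 2.3. Direct expansion gives
$$(x-t^2y)^Te=\tfrac12(1-t^2)\big(|x|^2-R^2|y|^2\big)+\sum_lj_l .$$
In view of (5), inequality (19) therefore reads
$$(1-t^2)\big(G(x)-R^2G(y)\big)+\sum_l(1-p_l)\Big\{j_l-\frac tR\big(x^{(l)}-R^2y^{(l)}\big)^2\Big\}+\sum_lp_l\Big\{j_l-tR\big(x^{(l)}-y^{(l)}\big)^2\Big\}\le0 .$$
Every expression in braces is nonnegative by (12). Hence $G(x)\le R^2G(y)$, which is (13). ∎

The theorem of Dyn and Ferguson is contained in the following corollary.

**Corollary 3.2:** Let $m<n$, and let $A$, $E$, $B$, $C$ satisfy the hypotheses of Theorem 3.1 of [Dyn, Ferguson]. For example, $B$ and $C$ may be any of the JOR, SOR or SSOR splittings in Corollary 3.2 of that paper. Then the conclusions of Theorem 3.1 above hold for every $\varphi$ satisfying (c). If $\varphi=0$, the iterates $(x_k,\lambda_k)$ of (2) converge from every starting point, and
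$$\|x_k-x_*\|_A\le R(q^k)\,\|x_0-x_*\|_A\quad\text{whenever }E^Tx_0=s.$$

**Proof:** If $A$ is nonnegative definite, then $u^TAu=0$ implies $Au=0$. For $u\in\mathcal V$ this forces $u=0$, so (b) holds. Assumptions (a), (d) and (e) are immediate. If $\varphi=0$ then $g=0$, and (5) gives the norm estimate. The multipliers converge because $\lambda_k=(E^TE)^{-1}E^T(r+Cx_{k-1}-Bx_k)$. ∎

We next compare Theorem 3.1 with estimates obtained one step at a time. Let $\theta$ be the spectral norm of $\hat B^{-1}\hat C$. Then $\theta^2$ is the sharp one-step factor for $F(x)-F(x_*)$ when $\varphi=0$. A one-step estimate for a class of problems that includes $\varphi=0$ can therefore yield nothing better than $\theta^{2k}$.

**Corollary 3.3:** Under the assumptions of Theorem 2.1, $q\le\theta\le R(q)$. For every $q\in(0,1)$ there is a splitting with $\theta=R(q)$, and $(1-R(q))/(1-q)^3\to1$ as $q\to1$.

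**Proof:** The bound $\theta\le R(q)<1$ is Theorem 3.1 with $k=1$ and $\varphi=0$. It is attained by Theorem 4.1 below, whose proof is independent of this corollary.

Since $\hat B$ and $\hat C$ commute, $|\hat Cu|\le\theta|\hat Bu|$ for all complex $u$. For a unit vector $u$ and $b=u^H\hat Bu$ we have $|b|\le|\hat Bu|$, and so
$$|b-1|^2-\theta^2|b|^2\le(1-\theta^2)|\hat Bu|^2-2\operatorname{Re}b+1=|\hat Cu|^2-\theta^2|\hat Bu|^2\le0.$$
Thus $q\le\theta$.

Finally, the equation $p(1)-p(R)=(1+t)(1-t)^3$ from the proof of Lemma 2.3 can be written
$$(1-R)\big(1+R-2t(1-t^2)\big)=(1+t)(1-t)^3 .$$
The limit follows, since $R\to1$ as $t\to1$. ∎

## §4. Sharpness of the Estimate

We first show that $R(q^k)$ cannot be replaced by any smaller function of $q$ and $k$. The construction applies to a compressed shift the weights $\sqrt2,1,\dots,1,\sqrt2$ of the example in [Crabb].

**Theorem 4.1:** Let $0<\rho<1$ and $k\ge1$, and take $n=k+2$, $m=0$, $A=I$, $r=0$, $\varphi=0$. There is a real splitting which satisfies (e) and has $q=\rho$, and a vector $x_0\ne0$, for which equality holds in (4).

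**Proof:** Put $t=\rho^k$ and
$$\chi(\zeta)=\Big(\frac{\zeta+\rho}{1+\rho\zeta}\Big)^k,\qquad\psi=\frac{\chi-t}{1-t\chi}.$$
Then $\psi$ is a Blaschke product of degree $k$ with real Taylor coefficients, and $\psi(0)=0$.

Let $\mathcal H^2$ be the Hilbert space of power series in $\zeta$ with real square summable coefficients. Let $\mathcal M$ be the orthogonal complement of $\zeta\psi\mathcal H^2$, which has dimension $k+1$, and let $\Pi$ be the orthogonal projector onto $\mathcal M$. Define a contraction $K$ on $\mathcal M$ by $Ku=\Pi(\zeta u)$. The subspace $\zeta\psi\mathcal H^2$ is invariant under multiplication by $\zeta$. Hence $K^iu=\Pi(\zeta^iu)$, and summing the Taylor series of $\psi$ gives $\psi(K)u=\Pi(\psi u)$.

Multiplication by $\psi$ is an isometry and $\psi(0)=0$. Therefore $e_0=1$ and $e_1=\psi$ are orthonormal elements of $\mathcal M$, and
$$Ke_1=0,\qquad K^Te_0=0,\qquad\psi(K)e_0=e_1,\qquad\psi(K)e_1=0 .$$
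Let $S$ be the symmetric operator on $\mathcal M$ which multiplies $e_0$ by $1/\sqrt2$, multiplies $e_1$ by $\sqrt2$, and fixes the vectors orthogonal to both. Put $N_0=SKS^{-1}$, and identify $\mathcal M$ with $\mathbb R^{k+1}$ by an orthonormal basis. Write a complex vector as $u=c_0e_0+c_1e_1+u'$, with $u'$ orthogonal to $e_0$ and $e_1$. Then
$$|u^HN_0u|=\big|(\sqrt2c_1e_1+u')^HK(\sqrt2c_0e_0+u')\big|\le|c_0|^2+|c_1|^2+|u'|^2=|u|^2 .$$
Thus $w(N_0)\le1$. Moreover $\psi(N_0)e_0=2e_1$ and $\psi(N_0)e_1=0$.

Let $N$ be the direct sum of $N_0$ and the $1\times1$ matrix $[1]$, so that $w(N)=1$. Set $B=(I+\rho N)/(1-\rho^2)$ and $C=B-I$. The algebraic identity (10) shows that $|u^HCu|\le\rho|u^HBu|$ for all $u$, with equality for the last coordinate vector. For $u\neq 0$ this forces $u^HBu\ne0$, since $u^HBu-u^HCu=|u|^2$. The equality in (7) now gives (e), and $q=\rho$.

The iteration matrix $T=B^{-1}C$ satisfies $T^k=t\chi(N)$, and $\chi=t+(1-t^2)\psi/(1+t\psi)$. So $T^k$ leaves the span of $e_0,e_1$ invariant, and acts on it by the matrix
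$$\begin{bmatrix}t^2&0\\2t(1-t^2)&t^2\end{bmatrix}.$$
The singular values of this matrix have product $t^4$ and difference $2t(1-t^2)$. By (11) the larger one is $R(t)$. Taking $x_0$ to be a corresponding right singular vector gives $F(x_k)=R(t)^2F(x_0)$, while $F(x_*)=0$. ∎

An example with $m=1$ that meets all the hypotheses of [Dyn, Ferguson] is obtained by appending one unknown, with $A=B=1$ in that coordinate, and constraining it to vanish. Since $R(t)/t\to2$ as $t\to0$, the constant 4 in Theorem 3.1 is also best possible, for each fixed $q\in(0,1)$.

The splitting in Theorem 4.1 depends on $k$. The next theorem concerns a given splitting. Two copies of the problem appear in its first part because the maximizing vector in (3) may be complex.

**Theorem 4.2:** Assume (a), (b) and (d), and let $r=0$ and $s=0$.

1. Suppose that (e) holds. Then the doubled data $A\oplus A$, $B\oplus B$, $E\oplus E$ have the same number $q$. There is a two-dimensional subspace $\mathcal W\subset\mathcal V\oplus\mathcal V$ such that, under the additional constraint $x\in\mathcal W$, we have $F(x_k)=q^{2k}F(x_0)$ for all $x_0\in\mathcal W$ and all $k\ge1$.
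2. Suppose that (e) fails. Then there is a line $\mathcal W\subset\mathcal V$ such that, under the additional constraint $x\in\mathcal W$, the scheme is either not well-defined or not convergent.

**Proof:** For the first part, note that $w(N\oplus N)=w(N)$. Applying Lemma 2.2 for every $\rho$ shows that doubling does not change $q$. Identify a pair $(x,x')$ of real vectors with $x+ix'$, so that the inner product becomes $\operatorname{Re}\,y^Hx$. Let $u$ attain the maximum in (3), and let $\mathcal W$ consist of the complex multiples of $u$. With $x_k=\zeta_ku$, inequality (1) reduces to
$$(u^HBu)\,\zeta_k=(u^HCu)\,\zeta_{k-1}.$$
Hence $|\zeta_k|=q|\zeta_{k-1}|$. The claim follows from $F(x_k)=\frac12|\zeta_k|^2u^HAu$.

For the second part, choose a real $u\in\mathcal V$, $u\neq0$, with $u^T(A+C+C^T)u\le0$, and let $\mathcal W$ be its span. Put $a=u^TAu>0$ and $b=u^TBu$, so that $2b\le a$. The scheme reduces to $b\,\zeta_k=(b-a)\zeta_{k-1}$. It is not well-defined if $b=0$, and otherwise $|(b-a)/b|\ge1$. ∎

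Given (a), (b) and (d), assumption (e) is thus necessary and sufficient for the scheme to be well-defined and convergent for all $r$, $s$ and $\varphi$ satisfying (c).

## §5. Application of the Iterative Scheme

The work of [Dyn, Ferguson] was prompted by the problem, posed in [Tobler], of recovering a smooth density on a region from its integrals over subregions. A density should be nonnegative, and the linear scheme (2) cannot enforce this. Theorem 3.1 permits nonnegativity to be imposed together with the integral constraints. The matrix $A$ in this problem is singular, so a bound for $q$ must make use of $E$.

The following bound comes from comparing a vector with the vector of its moduli. This idea is used in the analysis by [Kahan] of unconstrained SOR for Stieltjes matrices.

**Corollary 5.1:** In addition to (a) and (c), assume that

- (f) $A=D-L-L^T$ is nonnegative definite, where $D$ is a positive diagonal matrix and $L$ is strictly lower triangular with nonnegative entries, and
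- (g) $u^TAu\ge\sigma\,u^TDu$ for all $u\in\mathcal V$, where $\sigma>0$.

Let $B=\frac1\omega D-L$ with $\omega=2/(1+\sqrt{2\sigma})$, and let $C=B-A$. Then for every $x_0\in\mathcal K$
$$F(x_k)-F(x_*)\le4e^{-k\sqrt{2\sigma}}\big(F(x_0)-F(x_*)\big).$$

**Proof:** Put $\delta=\sqrt{\sigma/2}$, so that $1/\omega=\frac12+\delta$ and $A+C+C^T=2\delta D$. Assumptions (b), (d) and (e) therefore hold.

Let $u$ be complex, with $E^Tu=0$ and $u^HDu=1$, and let $\tilde u$ be the vector of the moduli of its components. Put $\ell=u^HLu$ and $a=u^HAu=1-2\operatorname{Re}\ell$. By (f),
$$|\ell|\le\tilde u^TL\tilde u=\tfrac12(1-\tilde u^TA\tilde u)\le\tfrac12 .$$
With (g), this gives $\sigma\le a\le2$, and so $\delta\le1$. It also gives
$$|u^HBu|^2=\frac1{\omega^2}-\frac{1-a}\omega+|\ell|^2\le\delta^2+\frac a\omega .$$
By (7),
$$1-\frac{|u^HCu|^2}{|u^HBu|^2}\ge\frac{2\delta a}{\delta^2+a/\omega}\ge\frac{2\delta\sigma}{\delta^2+\sigma/\omega}=\frac{2\delta}{1+\delta}.$$
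Hence $q^2\le(1-\delta)/(1+\delta)\le e^{-2\delta}$, and Theorem 3.1 applies. ∎

Let a plane polygon $\Omega$ be partitioned into convex subregions $\Omega_1,\dots,\Omega_m$ of diameter at most $H$. Take a shape-regular, quasi-uniform triangulation of mesh size $h$ with no obtuse angles. We seek the continuous piecewise linear function $u$ which minimizes $\frac12\int_\Omega|\nabla u|^2$ subject to
$$\int_{\Omega_i}u=s_i\quad(i=1,\dots,m),\qquad u\ge0 .$$
We suppose that these constraints can be satisfied, and that the integral constraints are linearly independent with $m<n$. In terms of nodal values this is Problem 1, with $A$ the stiffness matrix and $\varphi$ imposing the bounds $x\ge0$. The absence of obtuse angles gives (f).

A function whose nodal vector $x$ lies in $\mathcal V$ has mean zero on each $\Omega_i$. The Poincaré inequality for convex domains [Payne, Weinberger] then gives
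$$x^TDx\le\frac c{h^2}\int_\Omega u^2\le\frac{cH^2}{\pi^2h^2}\,x^TAx,$$
where $c$ depends only on the shape regularity and quasi-uniformity of the triangulation. Thus (g) holds with $\sigma=\pi^2h^2/(cH^2)$.

By Corollary 5.1, from any feasible start the error in the functional is reduced by a factor $\epsilon\in(0,1)$ within
$$\left\lceil\frac H{\pi h}\sqrt{\frac c2}\;\log\frac4\epsilon\right\rceil$$
steps of the kind described at the end of section 2. This number depends neither on the size of $\Omega$ nor on the set where the constraint $u\ge0$ is active.
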